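\documentclass[11pt]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ghat}{\widehat g}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathsf k}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries The Exact Expressivity Frontier of Rational Memory Layers:\\
A Szeg\H{o} Formula for Completely Monotone Kernels,\\
Uniform from Compact Windows to the Half-Line}
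\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pole--residue and state-space layers replace a memory kernel by a rational
Laplace symbol. For the tempered fractional kernel, Herrera-Mar\'in proved a
geometric error bound on compact frequency windows and the scaling
$\log E_N\asymp-\sqrt N$ on the half-line. We determine the best degree-$N$
error up to a factor $1+o(1)$ for a broad class of completely monotone kernels,
uniformly over all windows from a fixed one to the half-line. The error is the
level at which an explicit logarithmic integral of the Bernstein density equals
$N+\frac12$. The density need not be analytic or differentiable, nor comparable
to a power. Stahl's theorem on $x^s$, $0<s<1$, is a special case, and the proof
does not use it. We obtain exact constants for densities with logarithmic or
log-periodic factors, and for densities that decay more slowly than every
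power. A second theorem holds for every completely monotone kernel of finite
mass, every window and every $N$. It places the error between a Hankel
eigenvalue and an averaged tail of such eigenvalues, with best possible
constants. In both theorems the optimal approximant has stable poles and
positive residues.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear layer with $N$ states has a rational transfer function of degree $N$.
The memory kernels of hereditary network models are typically completely
monotone, with symbols
\begin{equation}
\label{eq:symbol}
\ghat(\xi)=\int_{(0,\infty)}\frac{r}{\xi+r}\,d\nu(r),
\end{equation}
where $\nu$ is a positive measure of finite mass $G=\ghat(0)$. The expressivity
frontier of rational layers is the smallest error with which $N$ states can
reproduce $\ghat$ on a window $0\le\xi\le\Xi$.

Our starting point is Theorem~4.3 of \citet{herrera2026}, which treats the
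fractional atom $\ghat_{\alpha,\theta}(\xi)=(\xi+\theta)^{\alpha-1}$ with
$0<\alpha<1$ and $\theta>0$. On a compact window it gives a geometric upper
bound whose exponent per pole is about $2\sqrt{2\theta/\Xi}$ for large $\Xi$.
On the half-line it gives a positive approximant with error at most
$Ce^{-c_1\sqrt N}$, where $c_1^2=2(\log3)(\log2)(1-\alpha)$. The accompanying
lower bound comes from the theorem of \citet{stahl2003}, according to which the
best degree-$N$ error for $x^s$ on $[0,1]$ is asymptotic to
\begin{equation}
\label{eq:stahl}
4^{1+s}|\sin\pi s|\,e^{-2\pi\sqrt{sN}}.
\end{equation}

A learned kernel need not be an exact power, so we ask which feature of a
general kernel fixes the frontier. Suppose that $d\nu=W(r)\,dr/r$ on
$(\theta,\infty)$. We show that the relevant feature is an integral of
$\log W$, as in Szeg\H{o}'s theory of orthogonal polynomials. On the half-line
the best error is asymptotic to the solution $\eps$ of
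\[
\frac1{2\pi^2}\int_\theta^\infty\log_+\frac{4\pi W(r)}{\eps}\,
\frac{dr}{\sqrt{r(r-\theta)}}=N+\frac12 .
\]
On a finite window only the measure of integration changes.

\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=1.05cm,itemsep=2pt]
\item \textbf{One asymptotic formula for all windows}
(Theorem~\ref{thm:main}). The error is found up to a factor $1+o(1)$ for every
admissible density. The window may depend on $N$ in any way, provided that it
does not shrink to a point.
\item \textbf{Exact constants beyond the pure power}
(Corollaries~\ref{cor:explicit} and~\ref{cor:loop}). We evaluate the formula
for logarithmic, log-periodic and slowly decaying densities, and for the
closed-loop resolvent up to and including the critical gain.
\item \textbf{Two-sided bounds for every kernel}
(Theorem~\ref{thm:finite} and Corollary~\ref{cor:count}). With no regularity
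assumption on $\nu$, the spectrum of one Hankel operator determines the number
of poles needed at every tolerance, up to a factor $1+4/\pi$ and one pole.
\end{enumerate}

\subsection{Related work}

\emph{Separated singularities.} On a fixed compact window, $\ghat$ is a Markov
function analytic near the window. The geometric rate and the positivity of
rational interpolants go back to \citet{gonchar1978}; see also
\citep{braess1986}. \citet{bbl2021} give explicit bounds that are nearly
optimal for the worst measure with a given support. Sharp constants for
analytic weights are due to \citet{aptekarev2002}, and Szeg\H{o}-type
asymptotics for the related meromorphic problem to \citet{bps2001}. The
fixed-window case of our theorem belongs to this circle of results. The new
part is the range in which the window is infinite or grows with $N$.

\emph{A singularity on the window.} The closest earlier result is
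\eqref{eq:stahl}. For densities comparable to a power, \citet{andersson1994}
and \citet{pekarskii1995} obtained root-exponential estimates without the
constant. Recent work reaches the optimal exponent for powers with prescribed
poles and finds the error constants of those constructions
\citep{xiang2026,xue2026}. \citet{song2026} proves the order
$e^{-\Theta(\sqrt N)}$ for algebraic memory in forecast risk. We know of no
earlier exact constant for the non-power densities of
Corollary~\ref{cor:explicit}.

\emph{Hankel operators.} We pass from Hankel eigenvalues to real approximation
by the Carath\'eodory--Fej\'er method \citep{aak1971,tg1983}, which
\citet{braess1987} applied to Stieltjes functions. The sum-of-the-tail error
bound is due to \citet{glover1984}, and the link with extremal Blaschke
products to \citet{fm1980}. Root-exponential eigenvalue asymptotics on the
logarithmic scale are due to \citet{widom1966}, and power-law asymptotics for
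logarithmic singularities to \citet{py2016}. We also borrow two standard
devices: discretizing a potential into equal masses \citep{totik1994}, and the
fact that a Schur product with a correlation kernel flattens a spectrum
\citep{bapat1985}.

\subsection{Notation and organization}

We write $\log_+=\max(\log,0)$, $a\sim b$ for $a/b\to1$, and $\|\mu\|$ for the
mass of a measure. The value $\Xi=\infty$ denotes the half-line, with
$1/\Xi=0$. Section~\ref{sec:setting} defines the objects.
Sections~\ref{sec:frontier} and~\ref{sec:finite} state the results and derive
the corollaries, and Section~\ref{sec:discussion} lists limitations. The two
theorems are proved in the appendices.

\section{Rational layers and their Hankel operators}
\label{sec:setting}

\begin{definition}[Best errors]
For $0<\Xi\le\infty$, let $E_N(\Xi)$ be the least sup-error of $\ghat$ on
$[0,\Xi]$ among real rational functions whose numerator and denominator have
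degree at most $N$. Let $E_N^+(\Xi)$ be the infimum of the same error over the
class of \citep{herrera2026},
\[
\mathcal S_N^+=\Big\{\sum_{k\le N}\frac{\beta_k}{\xi+r_k}:\ \beta_k\ge0,\
r_k>0\Big\}.
\]
\end{definition}

\begin{definition}[Admissible densities]
\label{def:adm}
A measurable $W:(\theta,\infty)\to(0,\infty)$, with $\theta>0$, is
\emph{admissible} if for some $r_0>\theta$ and some $C$:
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=1.2cm,itemsep=1pt]
\item $W$ and $|\log W|/\sqrt{r-\theta}$ are integrable on $(\theta,r_0)$;
\item $\log W$ is a uniformly continuous function of $\log r$ for $r\ge r_0$,
and $W(r')\le CW(r)$ for $r'\ge r\ge r_0$;
\item $W(r^c)/W(r)\to0$ as $r\to\infty$, for every $c>1$.
\end{enumerate}
The associated kernel is $g(t)=\int_\theta^\infty e^{-rt}W(r)\,dr$, so that
$d\nu=W\,dr/r$.
\end{definition}

The fractional atom has $W(r)=\pi^{-1}\sin(\pi\alpha)(r-\theta)^{\alpha-1}$.
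Conditions (A2) and (A3) hold for every continuous regularly varying function
of negative index, and also for $\exp(-(\log r)^\kappa)$ with $0<\kappa<1$.

\begin{definition}[Hankel operator of a window]
Let $H^2$ be the Hardy space of the right half-plane, with reproducing kernel
$1/(z+\bar w)$. For a finite positive measure $\mu$ on $(0,\infty)$, let
$H_\mu$ be the operator on $H^2$ with quadratic form
$\int|h(\tau)|^2\tau\,d\mu(\tau)$. Its eigenvalues are
$\sigma_1(\mu)\ge\sigma_2(\mu)\ge\cdots$, and
$T_k(\mu)=\sum_{j>k}\sigma_j(\mu)$. The \emph{window measure} $\mu_\Xi$ is the
image of $(1+r/\Xi)^{-1}d\nu(r)$ under $\tau=\sqrt{r/(1+r/\Xi)}$.
\end{definition}

The nonzero eigenvalues of $H_\mu$ are those of the kernel
$\sqrt{\tau\tau'}/(\tau+\tau')$ on $L^2(\mu)$. They are therefore invariant
under dilations of $\tau$, and $T_0(\mu)=\|\mu\|/2$. Put
\[
F_\mu(z)=\int\frac{\tau\,d\mu(\tau)}{\tau+z},\qquad
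f_\mu(x)=\int\frac{\tau^2\,d\mu(\tau)}{\tau^2+x},\qquad\text{so that}\quad
\Re F_\mu(\pm iy)=f_\mu(y^2).
\]
The substitution $x=\xi/(1-\xi/\Xi)$ preserves rational degree and gives
\begin{equation}
\label{eq:mobius}
\ghat(\xi)=\ghat(\Xi)+f_{\mu_\Xi}(x).
\end{equation}
Hence $E_N(\Xi)$ is the best degree-$N$ error of $f_{\mu_\Xi}$ on $[0,\infty]$.

A \emph{Blaschke product} will mean $B(z)=\prod_{j\le n}(a_j-z)/(a_j+z)$ with
all $a_j>0$. The subspace $BH^2$ has codimension $n$, and the compression of
$H_\mu$ to it is unitarily equivalent to $H_{B^2\mu}$. The min--max principle
gives
\begin{equation}
\label{eq:compress}
\sigma_{n+j}(\mu)\le\sigma_j(B^2\mu)\qquad(j\ge1).
\end{equation}

\section{The expressivity frontier for general kernels}
\label{sec:frontier}

Define a measure $d\eta$ on $(\theta,\infty)$ by
\begin{equation}
\label{eq:eta}
d\eta=\frac{\pi}{2I_\Xi}\,\frac{dr}{\sqrt{r(r-\theta)(1+r/\Xi)}},\qquad
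I_\Xi=\int_0^\theta\frac{dr}{\sqrt{r(\theta-r)(1+r/\Xi)}},
\end{equation}
and let $P\in(0,\infty]$ be its mass. For admissible $W$ put
\[
\mathcal N_\Xi(\eps)=\frac1{\pi^2}\int_\theta^\infty
\log_+\frac{4\pi W(r)}{\eps}\,d\eta .
\]
This function is continuous and decreases from $\infty$ to $0$, strictly where
it is positive.

\begin{theorem}[Szeg\H{o} formula for the frontier]
\label{thm:main}
Let $W$ be admissible, let $\Xi_0>0$, and define $\eps_N(\Xi)$ by
$\mathcal N_\Xi(\eps_N(\Xi))=N+\frac12$. As $N\to\infty$,
\[
E_N(\Xi)\sim\sigma_{N+1}(\mu_\Xi)\sim\eps_N(\Xi)
\qquad\text{uniformly for }\ \Xi_0\le\Xi\le\infty .
\]
If $\Xi=\infty$, or if $\Xi\to\infty$ with $N$ at any speed, then also
$E_N^+(\Xi)\sim\eps_N(\Xi)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{corollary}[Explicit rates]
\label{cor:explicit}
Let $W$ be admissible.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
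\item \textup{(Compact windows.)} For fixed $\Xi<\infty$,
\[
E_N(\Xi)\sim4\pi\exp\Big(\frac1P\int\log W\,d\eta\Big)\,e^{-\pi^2(N+1/2)/P}.
\]
\item \textup{(Modulated powers.)} Suppose that
$W(r)\sim r^{-s}(\log r)^\beta e^{\chi(\log r)}$ as $r\to\infty$, where $s>0$,
$\beta\in\R$, and $\chi$ is continuous and periodic with mean $\bar\chi$. Then
\[
E_N^+(\infty)\sim E_N(\infty)\sim4\pi e^{\bar\chi}\Big(\frac4\theta\Big)^{s}
\Big(\frac{2\pi}{e}\sqrt{\frac Ns}\Big)^{\beta}e^{-2\pi\sqrt{sN}} .
\]
\item \textup{(Decay slower than every power.)} Suppose that
$W(r)\sim\exp(-(\log r)^\kappa)$ with $0<\kappa<1$. Then
\[
E_N^+(\infty)\sim E_N(\infty)\sim
4\pi\exp\Big(-\big[2\pi^2(1+1/\kappa)N\big]^{\kappa/(1+\kappa)}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\log W$ is $\eta$-integrable, so replacing $\log_+$ by $\log$ changes
$\mathcal N_\Xi(\eps)$ by $o(1)$ as $\eps\to0$.

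On the half-line put $r=\theta\cosh^2(x/2)$. Then $d\eta=dx/2$ and
$\log r=x+\log(\theta/4)+o(1)$. In (ii), define a large $X$ by
$\eps_N=4\pi e^{\bar\chi}(4/\theta)^sX^\beta e^{-sX}$. Using (A1) for bounded
$x$, we get
\[
2\pi^2N=\int_0^X\Big(s(X-x)+\beta\log\frac xX\Big)dx+o(X)
=\frac s2X^2-\beta X+o(X).
\]
Thus $X=2\pi\sqrt{N/s}+\beta/s+o(1)$. In (iii), put
$\eps_N=4\pi\exp(-X^\kappa)$. Then
$2\pi^2N=\frac{\kappa}{1+\kappa}X^{1+\kappa}+o(X)$, which determines $X^\kappa$
up to $o(1)$.
\end{proof}

\begin{remark}[The fractional atom]
Take $s=1-\alpha$, $\beta=0$ and $e^{\chi}=\sin(\pi\alpha)/\pi$ in (ii). This
gives
\[
E_N^+(\infty)\sim4^{2-\alpha}\sin(\pi\alpha)\,\theta^{\alpha-1}
e^{-2\pi\sqrt{(1-\alpha)N}}.
\]
After the substitution $x=\theta/(\xi+\theta)$, the statement for $E_N(\infty)$
is \eqref{eq:stahl}. On a large compact window the true exponent per pole is
$\pi^2/P\sim2\pi^2/\log(\Xi/\theta)$, in place of $2\sqrt{2\theta/\Xi}$.
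\end{remark}

Theorem~4.1 of \citep{herrera2026} shows that the critical response has no
exact rational realization. Since Theorem~\ref{thm:main} is not tied to a pure
power, it measures this obstruction.

\begin{corollary}[The closed loop up to criticality]
\label{cor:loop}
Let $D(\xi)=\xi+c_\lambda-a\ghat_{\alpha,\theta}(\xi)$ with
$0<a\theta^{\alpha-1}\le c_\lambda$. The best degree-$N$ sup-error of $1/D$ on
$(0,\infty)$ is asymptotic to
\[
4a\sin(\pi\alpha)\,(4/\theta)^{3-\alpha}\,e^{-2\pi\sqrt{(3-\alpha)N}} .
\]
\end{corollary}

\begin{proof}
We have $\Im D>0$ in the upper half-plane and on the upper edge of the cut
$(-\infty,-\theta)$. On $(-\theta,\infty)$ the function $D$ increases and has
one simple zero $-r_*\in(-\theta,0]$. Let $W$ be the fractional density.
Cauchy's formula gives, with $Z=1/D'(-r_*)$,
\[
\frac1{D(\xi)}=\frac{Z}{\xi+r_*}+\int_\theta^\infty\frac{W_D(r)\,dr}{\xi+r},
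\qquad
W_D(r)=\frac{aW(r)}{|D(-r+i0)|^2}.
\]
The density $W_D$ is positive and continuous, comparable to
$(r-\theta)^{1-\alpha}$ near $\theta$, and asymptotic to
$a\pi^{-1}\sin(\pi\alpha)r^{\alpha-3}$ at infinity. The error of $1/D$ lies
between the errors $E_{N+1}(\infty)$ and $E_{N-1}(\infty)$ of the integral
term. Apply Corollary~\ref{cor:explicit}(ii) with $s=3-\alpha$.
\end{proof}

\section{Bounds for every kernel and every pole count}
\label{sec:finite}

The next theorem allows any finite positive $\nu$, including discrete and
singular measures and measures whose support reaches $0$.

\begin{theorem}[Two-sided spectral bounds]
\label{thm:finite}
Let $\ghat$ be given by \eqref{eq:symbol}, let $0<\Xi\le\infty$, and let
$\sigma_j$ and $T_k$ refer to $\mu_\Xi$. For every $N\ge0$,
\begin{equation}
\label{eq:finite}
\max\Big\{\sigma_{N+1},\ \frac{T_N}{1+4N/\pi}\Big\}\ \le\ E_N(\Xi)\ \le\
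\min_{0\le k\le N}\frac{T_k}{N+1-k}.
\end{equation}
The error $E_N(\Xi)$ is attained by a function $R=d+S$ with $d\ge0$,
$S\in\mathcal S_N^+$ and $R(0)\le G$. Moreover,
$E_{N+1}^+(\Xi)\le E_N(\Xi)\le E_N^+(\Xi)$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Since $R$ is positive and
$R(0)\le G$, replacing $\ghat$ by $R$ preserves the subcriticality condition
$0\le aG<c_\lambda$ on which the stability certificate of \citep{herrera2026}
rests.

\begin{remark}[Sharpness]
If $\mu_\Xi$ has $N+1$ atoms, then $E_N=\sigma_{N+1}=T_N$. Give these atoms
mass $2$ and let the ratios of their positions tend to infinity. Then
$E_N\to1$ and $T_k\to N+1-k$, so the constant $1$ in the upper bound cannot be
lowered for any $k$. The choice $k=N$ corresponds to Glover's bound. For the
fractional atom on the half-line it loses a factor of order $\sqrt N$. The
choice $N-k\sim\pi^{-1}\sqrt{N/(1-\alpha)}$ loses only a factor $e+o(1)$.
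\end{remark}

\begin{corollary}[Pole count]
\label{cor:count}
Let $n(\eps)$ be the least $N$ with $E_N(\Xi)\le\eps$. For every kernel, window
and $\eps>0$,
\[
n(\eps)\le\sum_{j\ge1}\min\{1,\sigma_j/\eps\}\le1+(1+4/\pi)\,n(\eps).
\]
\end{corollary}

\begin{proof}
The sum equals $\Sigma=\min_k(k+T_k/\eps)$. Take a minimizing $k$ and
$N=\lfloor\Sigma\rfloor$. Then $N\ge k$ and $N+1-k>T_k/\eps$, so $E_N\le\eps$.
Conversely, if $E_N\le\eps$, then $\Sigma\le N+T_N/\eps\le N+1+4N/\pi$.
\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

Theorem~\ref{thm:main} says that each range of relaxation rates costs a number
of poles proportional to $\log_+(4\pi W/\eps)$. Root-exponential convergence is
the case in which this cost falls linearly in $\log r$.

As in \citep{herrera2026}, errors are measured for real $\xi$. We make no claim
about the imaginary axis or about time-domain norms. The proof gives no rate
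for the $o(1)$ term. On a fixed compact window the exact constant refers to
layers with a constant term, and $E_N^+$ is determined there only up to a
bounded factor. Admissibility excludes densities such as $(\log r)^{-\beta}$
and $e^{-r}$, for which we have only Theorem~\ref{thm:finite}.

\appendix

\section{Proof of Theorem \ref{thm:finite}}
\label{app:finite}

We use two classical results.
\begin{itemize}[leftmargin=0.6cm,itemsep=1pt]
\item \emph{Alternation} \citep[Ch.~V]{braess1986}. A continuous real function
on a compact interval has a best rational approximant of degree at most $N$. If
its exact degree is $n$, the error attains its norm with alternating signs at
$N+n+2$ points. A M\"obius map transfers this to $[0,\infty]$.
\item \emph{Gantmacher--Krein} \citep[Ch.~5]{pinkus2010}. A strictly totally
positive matrix has simple positive eigenvalues. After zero entries are
deleted, the eigenvector of the $(k+1)$st largest has exactly $k$ sign changes.
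By Cauchy's determinant formula, this applies to $(c_ic'_j/(\tau_i+\tau_j))$
with $c_i,c'_j>0$ and $0<\tau_1<\dots<\tau_n$.
\end{itemize}

For $0\le x_0<\dots<x_m<\infty$ put $\Omega(t)=\prod_j(t+x_j)$ and
$\omega_j=(-1)^j/\Omega'(-x_j)>0$. If $Q$ is a polynomial of degree less than
$m$, partial fractions give
\begin{equation}
\label{eq:dual}
\int\frac{t\,Q(-t)}{\Omega(t)}\,d\nu(t)=\sum_j(-1)^j\omega_jQ(x_j)\,\ghat(x_j),
\qquad\sum_j(-1)^j\omega_jQ(x_j)=0 .
\end{equation}
This also holds for signed $\nu$, and for $f_\mu$ with $t=\tau^2$. Let $R$ have
degree at most $n$ and denominator $q$, and let $Q=qp$ with $\deg p<m-n$. By
the second identity, $\ghat$ may then be replaced by $\ghat-R$ in the first.

The first lemma is classical in substance \citep{gonchar1978,braess1986}.

\begin{lemma}[Positivity]
\label{lem:pos}
Suppose that the support of $\nu$ has more than $N$ points, and let $R$ be a
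best approximant on $[0,\Xi]$. Then $R=d+S$ with $d\ge0$ and
$S\in\mathcal S_N^+$. The error $e=\ghat-R$ satisfies $e(0)>0$ and alternates
at $2N+2$ points, starting with a positive value.
\end{lemma}

\begin{proof}
Let $R$ have exact degree $n$ and denominator $q$. By alternation, $e$ has at
least $N+n+1\ge2n+1$ zeros in $(0,\Xi)$. Take $2n+1$ of them as nodes in
\eqref{eq:dual}. Then $q(-t)$ is orthogonal to all polynomials of degree less
than $n$ with respect to $t\,d\nu/\Omega$. So it has $n$ simple zeros $r_i>0$,
and $R=d+\sum_i\beta_i/(\xi+r_i)$. Apply \eqref{eq:dual} to the signed measure
of $e$ with $Q(x)=(q(x)/(x+r_i))^2$. This gives $\beta_i>0$.

Now add any further node $\xi\ge0$ and take $Q=q^2$. The integral is positive,
so $(-1)^je(\xi)>0$, where $j$ is the number of chosen zeros below $\xi$. Thus
$e$ has exactly $2n+1$ zeros, which forces $n=N$. It is positive before the
first zero and negative after the last. Hence $e(0)>0$ and $d=-e(\infty)\ge0$.
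\end{proof}

\begin{lemma}[Carath\'eodory--Fej\'er splitting]
\label{lem:split}
Let $\mu$ be supported in a compact interval $\Delta\subset(0,\infty)$, and let
$\sigma=\sigma_{k+1}(\mu)>0$. There are a Blaschke product $B$ with $k$ zeros,
all in $\Delta$, a positive measure $\rho$ carried by these zeros, and a
positive measure $\gamma$ on $\Delta$, such that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.85cm,itemsep=1pt]
\item $|f_\mu-f_\rho-f_{\sigma B^2\gamma}-\sigma|\le\sigma$ on $[0,\infty]$;
\item $\|H_{B^2\mu}\|\le\sigma$, and $\gamma([a,2a])\le9/4$ for every $a>0$.
\end{enumerate}
If $\mu$ has finite support, the function inside the modulus in \textup{(a)}
takes the values $\sigma,-\sigma,\sigma,\dots$ at $2k+2$ successive points.
\end{lemma}

\begin{proof}
First let $\mu$ have masses $\mu_i$ at $\tau_1<\dots<\tau_n$. Take an
eigenfunction $u(z)=\sum_ic_i/(z+\tau_i)$, so that
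$\sigma c_i=\tau_i\mu_iu(\tau_i)$. The sequence $(c_i)$ has $k$ sign changes.
An atom with $c_i=0$ lies at a positive zero of $u$. We remove such atoms now
and add them to $\rho$ at the end, so we may assume that all $c_i\ne0$.

If $c_ic_{i+1}<0$, then $u$ vanishes at some $a_i\in(\tau_i,\tau_{i+1})$.
Otherwise it vanishes at $-a_i$ for some $a_i$ in that interval. This accounts
for all $n-1$ finite zeros of $u$. Let $B$ be the Blaschke product formed with
the $k$ positive zeros. Then
\[
U(z):=\frac{u(z)}{u(-z)}=B(z)^2\,\Phi(z),\qquad
\Phi(z)=\prod_{i=1}^n\frac{\tau_i-z}{\tau_i+z}\,
\prod_{i=1}^{n-1}\frac{a_i+z}{a_i-z}.
\]
Let $\Psi$ be $U$ or $\Phi$. Since $\Psi(\infty)=-1$, the function $1+\Psi$ is
a sum of terms $m_a\,a/(a\pm z)$, one for each $a$ in the list
$\tau_1<a_1<\dots<\tau_n$. Its even part is
\[
1+\tfrac12(\Psi+1/\Psi)=\sum_am_a\,\frac{a^2}{a^2-z^2}.
\]
The function $\Psi+1/\Psi$ has no real zero, so the $m_a$ alternate in sign.
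The coefficient at $\tau_i$ is $\mu_i/\sigma$ for $U$ and
$B(\tau_i)^2\mu_i/\sigma$ for $\Phi$. Hence there are positive measures $\rho$
and $\gamma$ with
\[
\sigma(1+U(z))=F_\mu(z)-F_\rho(z)-F_{\sigma B^2\gamma}(-z),\qquad
1+\Phi(z)=\sigma^{-1}F_{B^2\mu}(z)-F_\gamma(-z).
\]
On $z=iy$, $0\le y\le\infty$, we have $|U|=1$, and the argument of $U$ moves
from $0$ to $-(2k+1)\pi$. Taking real parts gives (a) and the last assertion.

If $h\in H^2$ is real on $(0,\infty)$, Cauchy's formula gives
\[
\frac1{2\pi}\int_\R\Phi(-iy)h(iy)^2dy=\frac1\sigma\int h^2B^2\tau\,d\mu,\qquad
\frac1{2\pi}\int_\R\Phi(iy)h(iy)^2dy=-\int h^2\tau\,d\gamma .
\]
Both left sides have modulus at most $\|h\|^2$. So $\|H_{B^2\mu}\|\le\sigma$
and $\|H_\gamma\|\le1$.

For general $\mu$, push $\mu$ forward by maps of finite range that converge
pointwise to the identity. By dominated convergence, the operators converge to
$H_\mu$ in trace norm and the functions converge to $f_\mu$ uniformly. The
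masses of $\rho$ and $\gamma$ stay bounded. Along a subsequence these measures
and the zeros of $B$ converge, and (a) and the two norm bounds pass to the
limit. Finally, testing $\|H_\gamma\|\le1$ on $\sqrt{2a}/(z+a)$ gives
$\gamma([a,2a])\le9/4$.
\end{proof}

If $\nu$ has at most $N$ support points, the theorem is immediate, so assume
that it has more. Lemma~\ref{lem:pos} gives the form of $R$. To obtain
$E_{N+1}^+\le E_N$, replace $d$ by $d\cdot r/(\xi+r)$ and let $r\to\infty$. For
$\xi\le\sqrt r$ the error changes by $o(1)$. On the half-line, for
$\xi\ge\sqrt r$ its modulus is at most $d+o(1)\le E_N+o(1)$.

By \eqref{eq:mobius}, it remains to prove \eqref{eq:finite} for $f_\mu$ on
$[0,\infty]$. We write $t=\tau^2$. By Lemma~\ref{lem:pos}, the best approximant
of $f_\mu$ has the form $d+f_{\rho_*}$, where $\rho_*$ is positive and has $N$
atoms. Let $q$ be its denominator and $e$ its error.

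\subsection*{The upper bound}

Fix $0<E<E_N$. Choose $0<x_0<\dots<x_{2N+1}<\infty$ with $(-1)^je(x_j)\ge E$.
For every real polynomial $p$ of degree at most $N$, \eqref{eq:dual} gives
\begin{equation}
\label{eq:gram}
\int\frac{tp(t)^2}{\Omega(t)}\,d\mu\ \ge\
\int\frac{tp(t)^2}{\Omega(t)}\,d(\mu-\rho_*)\ \ge\ E\sum_j\omega_jp(-x_j)^2 .
\end{equation}
Write $\Omega=\Omega_0\Omega_1$, where $\Omega_0$ collects the factors with
even $j$. The reproducing kernel of these polynomials for the form
$\sum_j\omega_jp(-x_j)^2$ is
\[
\frac{\Omega_0(t)\Omega_1(t')-\Omega_1(t)\Omega_0(t')}{2(t-t')}.
\]
Indeed, by Lagrange interpolation, the even nodes and the odd nodes each
reproduce $p/2$. For a positive function $\varphi$ define
\[
K_\varphi(t,t')=\frac{\sqrt{tt'}}{2\sqrt{\varphi(t)\varphi(t')}}\,
\frac{\varphi(t)-\varphi(t')}{t-t'} .
\]
Take $\varphi=\Omega_0/\Omega_1$. Then $K_\varphi=\sum_{i=0}^Nu_i(t)u_i(t')$,
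where $u_i=p_i\sqrt{t/\Omega}$ and the $p_i$ are orthonormal polynomials. By
\eqref{eq:gram}, $K_\varphi\ge E\,\Pi$ on $L^2(\mu)$ for an orthogonal
projection $\Pi$ of rank $N+1$.

The complementary function $\psi=t/\varphi$ has the expansion
$t+\sum_jb_jt/(t+x_{2j})$ with $b_j>0$. Its divided difference is
$1+\sum_jb_jx_{2j}/((t+x_{2j})(t'+x_{2j}))$, so $K_\psi\ge0$.

Put $a=\frac14\log(\varphi(t)/\varphi(t'))$ and
$b=\frac14\log(\psi(t)/\psi(t'))$. Then $a+b=\frac12\log(\tau/\tau')$ and
\[
K_\varphi+K_\psi=\frac{\sinh2a+\sinh2b}{2\sinh(2a+2b)}
=\frac{\cosh(a-b)}{2\cosh(a+b)}
=\frac{\sqrt{\tau\tau'}}{\tau+\tau'}\,\cosh(a-b).
\]
Here $a-b=\chi(t)-\chi(t')$ with $\chi=\frac14\log(\varphi/\psi)$. The function
$1/\cosh$ is the Fourier transform of a probability density. Therefore the
operator $H$ with kernel $\sqrt{\tau\tau'}/(\tau+\tau')$ is an average over
$\omega\in\R$ of the unitary conjugates
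$e^{i\omega\chi}(K_\varphi+K_\psi)e^{-i\omega\chi}$. Each conjugate dominates
$E\,\Pi_\omega$ for a projection $\Pi_\omega$ of rank $N+1$. Let $\Pi'$ project
onto the top $k$ eigenvectors of $H$. Since $\tr(1-\Pi')\Pi_\omega\ge N+1-k$,
\[
T_k=\tr(1-\Pi')H\ge(N+1-k)E .
\]
Let $E\uparrow E_N$.

\subsection*{The lower bounds}

To prove $E_N\ge\sigma:=\sigma_{N+1}$, we may assume that $\mu$ has finite
support and $\sigma>0$. This follows from the approximation in the proof of
Lemma~\ref{lem:split}, which needs no compactness for $H_\mu$ and $f_\mu$. Fix
$\sigma'<\sigma$. That lemma gives a positive measure $\rho'$ and $2N+2$ finite
nodes with $(-1)^j(f_\mu-f_{\rho'}-\sigma)(x_j)\ge\sigma'$. By \eqref{eq:dual},
\[
\sigma'\sum_j\omega_jq(x_j)^2\le\int\frac{tq(-t)^2}{\Omega}\,d(\mu-\rho')
\le\int\frac{tq(-t)^2}{\Omega}\,d\mu\le E_N\sum_j\omega_jq(x_j)^2 .
\]
Hence $E_N\ge\sigma$.

For the other bound, let $B$ be the Blaschke product that vanishes at the atoms
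of $\rho_*$. The Poisson formula for $(B(z)^2-1)/z$ gives
\[
B(\tau)^2-1=\frac2\pi\int_0^\infty\frac{\tau^2}{\tau^2+y^2}\,
\Im\big(B(iy)^2\big)\frac{dy}y .
\]
For a single factor, a dilation and the substitution $y=\tan\vartheta$ give
\[
\int_0^\infty|\Im(B^2)|\,\frac{dy}y=4\int_0^{\pi/2}|\cos2\vartheta|\,d\vartheta=4.
\]
Since $|\sin|$ is subadditive, the integral is at most $4N$ for $N$ factors.
Letting $\tau\to\infty$ shows that $\int\Im(B^2)\,dy/y=0$. Now
\eqref{eq:compress} gives
\[
2T_N\le\int B^2\,d(\mu-\rho_*)
=e(0)-e(\infty)+\frac2\pi\int_0^\infty e(y^2)\,\Im\big(B(iy)^2\big)\frac{dy}y
\le\Big(2+\frac{8N}\pi\Big)E_N .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The letter $C$ and the symbol $O$ denote constants that depend only on $W$ and
$\Xi_0$. Further dependence is shown by subscripts.

\subsection*{A coordinate without endpoints}

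Dilate $\mu=\mu_\Xi$ so that its support is $[1,b]$, where
$b=\sqrt{1+\Xi/\theta}$. Thus
\[
\tau^2=\frac{r(1+\theta/\Xi)}{\theta(1+r/\Xi)},\qquad
d\mu=2W\,\frac{d\tau}{\tau}.
\]
Put $p=\sqrt{(\tau+1)(1+\tau/b)}$, $\tilde p=\sqrt{(\tau-1)(1-\tau/b)}$ and
$v=p/\tilde p\ge1$. The measure \eqref{eq:eta} becomes
\[
d\eta=\frac{c_b\,d\tau}{p\tilde p},\qquad
\frac{\pi}{2c_b}=\int_0^1\frac{d\tau}{\sqrt{(1-\tau^2)(1-\tau^2/b^2)}} .
\]
We use its primitive $\eta\in[0,P]$ as the coordinate. We have $1/C\le c_b\le1$
and $c_b=1+O(b^{-2})$. Comparison with $\operatorname{arccosh}\tau$ gives
\begin{equation}
\label{eq:etalog}
\eta=\log(2\tau)+O(1/\tau+\tau/b),\qquad P\ge1/C .
\end{equation}

Consider the positive semidefinite kernel
\[
\kk(\eta,\eta')=\frac{p(\tau)p(\tau')}{\pi c_b(\tau+\tau')}
\qquad\text{on }L^2(0,P).
\]
The integral $\int_1^bd\tau'/(\tilde p(\tau')(\tau+\tau'))=\pi/p(\tau)$, the
estimate \eqref{eq:etalog}, and $d\log\tau/d\eta\le1/c_b$ give, respectively,
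\begin{equation}
\label{eq:k}
\int_0^P\kk(\eta,\eta')\,d\eta'=1,\qquad\kk\le Ce^{-|\eta-\eta'|/2},\qquad
|\partial_{\eta'}\kk|\le C\kk .
\end{equation}
Given $\eps>0$, set $Y=4\pi W/(\eps v)$. For bounded $X\ge0$, a change of
variables shows that
\begin{equation}
\label{eq:equiv}
H_{X\mu}\ \text{ has the same nonzero eigenvalues as }\
\tfrac\eps2\sqrt{XY}\,\kk\,\sqrt{XY}.
\end{equation}

The Schwarz--Christoffel map $\tau\mapsto\eta$ takes the first quadrant onto
$(0,P)\times(0,\pi/2)$, and the imaginary axis onto the top side. By
reflection, $\tau(\eta)$ is even, $2P$-periodic and analytic in
$|\Im\eta|<\pi/2$, with values in the right half-plane. When $P=\infty$ we have
$\tau=\cosh\eta$, and all periodic translates below are omitted. For
$\tau'=\tau(\eta')\in[1,b]$,
\begin{equation}
\label{eq:tanh}
\Big|\frac{\tau'-\tau(\eta)}{\tau'+\tau(\eta)}\Big|
=\prod_{j\in\Z}\Big|\tanh\frac{\eta-\eta'-2jP}2\,
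\tanh\frac{\eta+\eta'-2jP}2\Big| .
\end{equation}
For $P=\infty$ this is elementary. For $P<\infty$ the logarithm of the quotient
of the two sides is harmonic and periodic, and it vanishes on
$|\Im\eta|=\pi/2$, so it is zero.

The function $\Gamma(u)=\log\coth|u/2|$ has Fourier transform
$(\pi/\omega)\tanh(\pi\omega/2)$ and integral $\pi^2/2$. Hence, for a Blaschke
product with zeros in $[1,b]$,
\begin{equation}
\label{eq:sumrule}
\int_0^P\log B^2\,d\eta=-\pi^2\deg B .
\end{equation}
In the same way, $\int_0^P\log v\,d\eta$ equals $\pi^2/2$ if $P<\infty$ and
$\pi^2/4$ if $P=\infty$.

\subsection*{Two lemmas}

Jensen's inequality bounds a geometric mean by an arithmetic mean. The first
lemma gains a factor $2$ for the square of a small Blaschke product. This gain
is what makes the lower bound sharp. For $0<h\le\pi/8$ put
\[
\mathsf p_h(u)=\frac1{2h\cosh(\pi u/2h)},\qquad
\av{F}_\eta=(\mathsf p_h*F)(\eta).
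\]

\begin{lemma}[Local mean inequality]
\label{lem:two}
Given $h$ and $\delta>0$, there is an $M_0$ with the following property. Let
$B$ be a Blaschke product with zeros in $[1,b]$, regarded as a function of
$\eta\in\R$. Let $V>0$ be measurable, let $c\ge M_0$, and suppose that
$S=\av{|\log V-c|}_\eta<\infty$. Then
\[
\av{\log(B^2V)}_\eta\le\tfrac12\av{B^2V}_\eta-1+\delta+6\sqrt S .
\]
The number $M_0$ does not depend on $b$, $B$, $V$ or $\eta$.
\end{lemma}

\begin{proof}
Translate $\eta$ to $0$ and drop the subscript. We may assume that
$\av{B^2V}<\infty$. Work in the strip $0<\Im\zeta<2h$, where harmonic measure
at $ih$ has density $\mathsf p_h/2$ on each boundary line. Let $[F]$ be the
outer function with modulus $F$ on both lines that is positive at $ih$. Its
values on the two lines are conjugate. So, if $\av{F^2}<\infty$,
\begin{equation}
\label{eq:outer}
\exp\av{\log F}=[F](ih)=\av{\Re[F]}.
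\end{equation}

By \eqref{eq:tanh}, $B$ is outer in the strip. Convexity of
$\operatorname{artanh}$ gives
\[
-\log\Big|\tanh\frac{u+2ih}2\Big|=\operatorname{artanh}\frac{\cos2h}{\cosh u}
\le\Gamma(u)\cos2h .
\]
Thus the outer function $\Theta=[\,|B|\,]/B$ has modulus $1$ on the lower line,
and modulus at most $|B(x)|^{1-\cos2h}$ at $x+2ih$. It follows that
$0<|\Theta|\le1$ in the strip and that
$\log|\Theta(ih)|\le\sin^2(h)\av{\log|B|}$. If $\av{\log|B|}\to-\infty$ along a
sequence, Harnack's inequality gives $\Theta^2\to0$ locally uniformly, and
hence weak$^*$ on the boundary. Therefore there is an $A=A(h,\delta)$ such that
$|\av{\Theta^2}|\le\delta$ whenever $\av{\log B^2}\le-A$.

Assume that $\av{\log B^2}\le-A$. Write $\log V-c=s_+-s_-$ in positive and
negative parts, and put $D_\pm=[e^{-s_\pm/2}]$. By \eqref{eq:outer},
\[
\av{|1-D_\pm|^2}\le2-2e^{-\av{s_\pm}/2}\le\av{s_\pm}.
\]
On the lower line, $[\,|B|\sqrt V\,]=B\sqrt V\,\Theta w$, where $w$ is the
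unimodular phase of $D_-/D_+$. Since $|w^2-1|\le4|1-D_+|+4|1-D_-|$, we have
$\av{|w^2-1|}\le6\sqrt S$. Now \eqref{eq:outer} and the Cauchy--Schwarz
inequality give
\[
\exp\av{\log(B^2V)}\le\av{B^2V}\,\av{(\Re(\Theta w))^2}
\le\tfrac12\av{B^2V}\,(1+\delta+6\sqrt S).
\]
Take logarithms and use $\log x\le x-1$.

Finally, assume that $\av{\log B^2}>-A$, and let $M_0=A+3$. Put $x=\av{B^2V}$.
By Jensen's inequality, $\av{\log(B^2V)}\le\log x$. If $S\ge1$, it suffices
that $\log x\le x/2$. If $S<1$, then $\log x\ge c-1-A\ge2$, and so
$\log x\le x/2-1$.
\end{proof}

The second lemma extracts from admissibility what the proof needs.

\begin{lemma}[The active interval]
\label{lem:active}
Consider a sequence of pairs $(\Xi,\eps)$ with $\eps\to0$, $\Xi\ge\Xi_0$ and
$\Xi\to\Xi_*\le\infty$. For each $\delta>0$ there is a modulus of continuity
$\varpi(u)\le C_\delta(1+u)$ with the following property. For each $M\ge1$, all
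late terms of the sequence admit a finite $L\le P$ and a function $y\ge M$ on
$[0,L]$, with modulus of continuity $\varpi$, such that
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm,itemsep=1pt]
\item $\int_0^L\big(|\log Y-y|+|Ye^{-y}-1|\big)\,d\eta\le\delta L$;
\item $L=P$ if $\Xi_*<\infty$, and $L\to\infty$ if $\Xi_*=\infty$;
\item along the terms with $L<P$, we have $y(L)=M$ and
$\int_{L-R}^PY\,d\eta=o(L)$ for every fixed $R\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi_*<\infty$, and put $W_1=W\sqrt{r-\theta}/r$. Then
$\log(\eps Y)-\log W_1$ is jointly continuous in $r\in[\theta,\infty]$ and in
$\Xi$ near $\Xi_*$. The measures $d\eta$ are uniformly comparable to
$dr/(r\sqrt{r-\theta})$, for which $W_1$ and $\log W_1$ are integrable.
Truncate $\log W_1$ above and below, and approximate the result boundedly almost
everywhere by functions $\psi\in C[\theta,\infty]$. By dominated convergence,
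$\int(|\log W_1-\psi|+|W_1e^{-\psi}-1|)\,d\eta$ can be made arbitrarily small.
Take $L=P$ and $y=\log Y-\log W_1+\psi$. These functions of $\eta$ are
equicontinuous, and they tend to infinity uniformly as $\eps\to0$.

Let $\Xi_*=\infty$. For $\eta\ge0$ put
\[
\tilde r=\max(r_0,\theta e^{2\eta}/4),\qquad y=\log(4\pi W(\tilde r)/\eps).
\]
By (A2), $y$ has a fixed modulus of continuity. Let $L$ be the first point of
$[0,P]$ at which $y=M$, and let $L=P$ if there is none. Then $L\to\infty$, and
$L$ is finite because $W\to0$.

Put $s=\log Y-y=\log(W(r)/W(\tilde r))-\log v$. As
$\min(\eta,P-\eta)\to\infty$, \eqref{eq:etalog} gives $r/\tilde r\to1$ and
$v\to1$, so $s\to0$. On $\eta\le R$ we have $r\le C_R$, and both $d\eta/dr$ and
$v$ are comparable to $(r-\theta)^{-1/2}$. Hence (A1) gives
$\int(|s|+e^s)\,d\eta\le C_R$ there. On $\eta\ge P-R$ we have $r\ge\Xi/C_R$,
the number $\tilde r$ is comparable to $\Xi$, and
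$d\eta\le C_R\sqrt\Xi\,r^{-3/2}dr$. There (A2) gives $s\le C_R$ and
\[
|s|\le C_R(1+|\log(r/\Xi)|)+\log v,
\]
so the same integral is again at most $C_R$. This proves (i).

These estimates also show that $Y\le Ce^y$ for $\eta\ge C$. By (A2) and (A3),
$e^y$ is decreasing up to a constant factor, and $e^{y(c\eta)-y(\eta)}\to0$ as
$\eta\to\infty$ for each $c>1$. Summing over the intervals $[c^jL,c^{j+1}L]$
gives
\[
\int_L^\infty e^y\,d\eta\le\big(C(c-1)+o(1)\big)Le^{y(L)} .
\]
If $L<P$, then $y(L)=M$ and $y\le M+\varpi(R)$ on $[L-R,L]$. Letting
$c\downarrow1$ proves (iii).
\end{proof}

In Steps 1--3 we work along a sequence as in Lemma~\ref{lem:active}. We first
fix a small $\delta$, then take $M$ large in terms of $\delta$, and then
consider late terms. If $L<P$, then $L\to\infty$, so any constant
$C_{\delta,M}$ is eventually smaller than $\delta L$.

Extend $y$ by the value $M$ to $(L,P]$, and then evenly and $2P$-periodically
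to $\R$. This keeps the modulus $\varpi$. Put
\[
\mathcal A=[-L,L]+2P\Z,\qquad\mathcal M=\frac1{\pi^2}\int_0^Ly\,d\eta .
\]
Let $|u|\le1$. On $[0,L]$, the function $\log_+(e^{-u}Yv)$ differs from
$y-u+\log v\ge0$ by at most $|\log Y-y|$. On $(L,P]$ it is at most $eY+\log v$.
With the value of $\int\log v\,d\eta$ found above, this gives
\begin{equation}
\label{eq:count}
\mathcal N_\Xi(e^u\eps)-\tfrac12=\mathcal M-\frac{uL}{\pi^2}+O(\delta L).
\end{equation}

\subsection*{Step 1: upper bound for the eigenvalues}

We show that, for a suitable $C$ and every integer $k$,
\begin{equation}
\label{eq:step1}
k\ge\mathcal M+C\sqrt\delta L\quad\Longrightarrow\quad
\sigma_{k+1}(\mu)\le(1+C\sqrt\delta)\,\eps .
\end{equation}

\emph{The density of zeros.} Choose a centered Gaussian probability density
$\mathsf g$, depending only on $\delta$ and $\varpi$, with
$|\mathsf g*y-y|\le\delta$. Dividing Fourier transforms gives an even Schwartz
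function $\mathsf d$ of integral $1$ with
$2\pi^{-2}\Gamma*\mathsf d=\mathsf g$. Put $q=\mathsf d*y$. Then $|q-y|$,
$|q'|$ and $|q''|$ are at most $C_\delta$, and $\int_0^P(q-y)=0$. Since $y$ is
constant off $\mathcal A$, we also have $\int_L^P|q-y|\le C_\delta$. Let
\[
\phi(\eta)=\frac1{\pi^2}\int_0^\eta(q+c),
\]
where $c\ge0$ is the least number for which $n=\phi(L)$ is an integer. Then
$\phi'\ge M/20$ and $n\le\lceil\mathcal M+\delta L\rceil$. Let $B$ be the
Blaschke product that vanishes at the $n$ points of $[0,L]$ where
$\phi\in\frac12+\Z$.

Put $\mathcal V=\Gamma*(\phi'\one_{\mathcal A})$. Let $J=[0,L]$ if $L=P$.
Otherwise let $J=[0,L-R_1]$, where $R_1$ is large in terms of $\delta$ and $M$.
Since $q\le M+C_\delta$ off $\mathcal A$,
\begin{equation}
\label{eq:pot}
2\mathcal V\ge\mathsf g*y-2\pi^{-2}\Gamma*(q\one_{\R\setminus\mathcal A})
\ge y-2\delta\qquad\text{on }J .
\end{equation}

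\emph{Discretization.} Consider the counting measure of the zeros of $B$ on the
real $\eta$-line, minus $\phi'\one_{\mathcal A}\,d\eta$. It has a primitive $D$
with $|D|\le\frac12$. We have $D=\lfloor\phi+\frac12\rfloor-\phi$ on $[-L,L]$,
and on all of $\R$ if $L=P$. Away from the zeros, \eqref{eq:tanh} and
integration by parts give
\[
\log|B(\eta)|+\mathcal V(\eta)=-\,\mathrm{p.v.}\!\int_\R
\frac{D(\eta+u)}{\sinh u}\,du .
\]
Let $\eta\in J$. Choose $R=R(\delta)\ge1$ so that the range $|u|>R$ contributes
at most $\delta$; we may assume that $R_1\ge R$. On $[-R,R]$ the function
\[
\frac1{\sinh u}-\frac{\phi'(\eta+u)}{\phi(\eta+u)-\phi(\eta)}
=\frac1{\sinh u}-\frac1u-\frac{d}{du}\log\int_0^1\phi'(\eta+xu)\,dx
\]
has $C^1$ norm at most $C_\delta$. On the same interval $D(\eta+\cdot)$ has a
primitive bounded by $C_\delta/M$, because it is a periodic function of $\phi$
with mean zero. So replacing $1/\sinh u$ by the second kernel costs at most
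$C_\delta/M$.

Now substitute $x=\phi(\eta+u)$ and extend the integral to $\R$, at a cost
$O(1/M)$. The Fourier series of the sawtooth gives
\[
-\,\mathrm{p.v.}\!\int_\R\frac{\lfloor x+\frac12\rfloor-x}{x-x_0}\,dx
=\log|2\cos\pi x_0| .
\]
Together with \eqref{eq:pot}, this proves for large $M$ that
\[
B^2\le2e^{C\delta}(1+\cos2\pi\phi)\,e^{-y}\qquad\text{on }J.
\]

\emph{The operator bound.} Since $|B|\le1$, it follows that $B^2Y=X_1+X_2$ with
\[
0\le X_1\le2e^{C\delta}(1+\cos2\pi\phi)\one_J,\qquad
0\le X_2\le C|Ye^{-y}-1|\one_J+Y\one_{[0,P]\setminus J}.
\]
By \eqref{eq:k} and integration by parts,
$|\int_J\kk(\eta,\eta')\cos2\pi\phi(\eta')\,d\eta'|\le C_\delta/M$. Schur's
test then gives
\[
\|\sqrt{X_1}\,\kk\sqrt{X_1}\|\le\sup_\eta\int\kk(\eta,\eta')X_1(\eta')\,d\eta'
\le2+C\delta .
\]
Lemma~\ref{lem:active} gives $\int X_2\le C\delta L$. By \eqref{eq:equiv},
$H_{B^2\mu}$ is therefore the sum of an operator of norm at most
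$(1+C\delta)\eps$ and a positive operator of trace at most $C\delta L\eps$. So
it has at most $\lfloor C\sqrt\delta L\rfloor$ eigenvalues above
$(1+C\sqrt\delta)\eps$. By \eqref{eq:compress}, $H_\mu$ has at most $n$ more.
Since $\lceil x\rceil+\lfloor x'\rfloor\le\lceil x+x'\rceil$, this proves
\eqref{eq:step1}.

\subsection*{Step 2: lower bound for the eigenvalues}

We show that
\begin{equation}
\label{eq:step2}
\sigma_{k+1}(\mu)\le\eps\quad\Longrightarrow\quad
k\ge\mathcal M-C\sqrt\delta L .
\end{equation}
Let $\mu'$ be the restriction of $\mu$ to $0\le\eta\le L$. For any $k$, let
$B,\rho,\gamma$ be given by Lemma~\ref{lem:split} for $\mu'$, with
$\sigma=\sigma_{k+1}(\mu')\le\sigma_{k+1}(\mu)$. Put $X=B^2Y\one_{[0,L]}$. By
\eqref{eq:equiv}, $\|\sqrt X\,\kk^{1/2}\|^2\le2\sigma/\eps$. Apply this to
$\kk^{1/2}\one_I$, where $I=[0,\min(P,L+R)]$. We get
\[
\int X\,(\kk\one_I)^2\,d\eta\le\frac{2\sigma}\eps\int_I\kk\one_I\,d\eta
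\le\frac{2\sigma}\eps|I| .
\]
By \eqref{eq:k}, $\kk\one_I\ge1-Ce^{-R/2}$ on $[0,L]$. For large $R=R(\delta)$
this yields
\begin{equation}
\label{eq:mean}
\int_0^LB^2Y\,d\eta\le2(1+\delta)\,L\,\sigma/\eps .
\end{equation}

Now assume that $\sigma\le\eps$. Choose $h$ with
$\int\mathsf p_h(u)\varpi(|u|)\,du\le\delta$, and take $M\ge M_0(h,\delta)$.
Let $V=Y$ on $[0,L]$ and $V=e^M$ on $(L,P]$, extended evenly and periodically.
Apply Lemma~\ref{lem:two} at each $\eta\in[0,L]$ with $c=y(\eta)$, and
integrate over $\eta$.

For even $2P$-periodic $F$ we have
$\int_0^L\av F_\eta\,d\eta=\int_0^P\psi F\,d\eta$, where
$\psi=\mathsf p_h*\one_{\mathcal A}$ takes values in $[0,1]$. If $L=P$, then
$\psi=1$. If $L<P$, then on $[0,P]$
\[
|\psi-\one_{[0,L]}|\le Ce^{-|\eta-L|},\qquad y\le M+C_\delta(1+|\eta-L|).
\]
In either case, \eqref{eq:sumrule}, \eqref{eq:mean} and Lemma~\ref{lem:active}
give
\begin{gather*}
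\int\psi\log B^2\ge-\pi^2k,\qquad\int\psi\log V\ge\pi^2\mathcal M-2\delta L,\\
\int\psi B^2V\le(2+3\delta)L,\qquad\int_0^LS\,d\eta\le2\delta L .
\end{gather*}
The last bound implies $\int_0^L\sqrt S\le\sqrt{2\delta}\,L$. The integrated
inequality therefore reads $\pi^2(\mathcal M-k)\le C\sqrt\delta L$, which is
\eqref{eq:step2}.

\subsection*{Step 3: from eigenvalues to uniform error}

Let $m=\lfloor\delta^{1/4}L\rfloor$. We show that
\begin{equation}
\label{eq:step3}
\sigma_{k+1}(\mu)\le2\eps\quad\Longrightarrow\quad
E_{k+m}(\Xi)\le\sigma_{k+1}(\mu)+C\delta^{1/4}\eps .
\end{equation}
Keep $\mu',\sigma,B,\rho,\gamma$ from Step~2. By Lemma~\ref{lem:active}(i),
$Y\ge e^{M-1}$ on $[0,L]$ outside a set of measure at most $\delta L$. For
large $M$, \eqref{eq:mean} then gives $\int_0^LB^2\,d\eta\le2\delta L$.

Divide $[0,L]$ into $\lceil L\rceil$ equal closed intervals. Their length lies
between $1/C$ and $1$. Each has $\gamma$-mass at most $C$, by
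Lemma~\ref{lem:split}(b) and \eqref{eq:etalog}. Since $|B|\le1$ for
$|\Im\eta|<\pi/2$, we have $|dB/d\eta|\le1$ on $\R$. Hence
$\max_IB^2\le C\int_I|B|\,d\eta$ on each of these intervals $I$, and
\[
\int B^2\,d\gamma\le C\int_0^L|B|\,d\eta\le C\sqrt\delta L .
\]
Also $\|\mu-\mu'\|\le C\eps\int_L^PY\,d\eta\le\delta L\eps$. So the positive
measure $\mu''=\sigma B^2\gamma+\mu-\mu'$ has mass at most
$C\sqrt\delta L\eps$.

By Lemma~\ref{lem:split}(a), $|f_\mu-f_\rho-\sigma-f_{\mu''}|\le\sigma$, and
$f_\rho+\sigma$ has degree at most $k$. By Theorem~\ref{thm:finite}, the
function $f_{\mu''}$ has a degree-$m$ approximant with error at most
\[
\frac{T_0(\mu'')}{m+1}=\frac{\|\mu''\|}{2(m+1)}\le C\delta^{1/4}\eps.
\]
Adding the two approximants proves \eqref{eq:step3}.

\subsection*{Conclusion}

To prove uniformity, it suffices to treat sequences with $N\to\infty$ and
$\Xi\to\Xi_*\in[\Xi_0,\infty]$. For fixed $\eps$, the quantity
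$\mathcal N_\Xi(\eps)$ is bounded in $\Xi\ge\Xi_0$. Hence
$\eps_N=\eps_N(\Xi)\to0$. Fix $u\in(0,1)$, and take $\delta$ small in terms of
$u$.

First let $\eps=e^{-u}\eps_N$. By \eqref{eq:count},
$N=\mathcal M-uL/\pi^2+O(\delta L)$. Then \eqref{eq:step2} forces
$\sigma_{N+1}(\mu)>e^{-u}\eps_N$ for all late terms.

Next let $\eps=e^u\eps_N$. Now $N=\mathcal M+uL/\pi^2+O(\delta L)$, so $k=N-m$
satisfies the hypothesis of \eqref{eq:step1}. By \eqref{eq:step1} and
\eqref{eq:step3}, $E_N(\Xi)\le(1+C\delta^{1/4})\eps\le e^{2u}\eps_N$.
With Theorem~\ref{thm:finite}, we obtain for all late terms
\[
e^{-u}\eps_N\le\sigma_{N+1}(\mu_\Xi)\le E_N(\Xi)\le e^{2u}\eps_N .
\]
Since $u$ is arbitrary, the first assertion follows.

If $\Xi_*=\infty$, then $L\to\infty$. Applying \eqref{eq:count} with
$\eps=\eps_N$ gives $\mathcal N_\Xi(e^u\eps_N)<N-\frac12$ for all late terms.
Thus $\eps_{N-1}\sim\eps_N$. The inequalities $E_N\le E_N^+\le E_{N-1}$ now
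give $E_N^+(\Xi)\sim\eps_N$. \qed

\end{document}
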